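# The Annotation Threshold of Federated Concept-Based Models: When distributed supervision can replace full supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Concept-based Models train one interpretable model from clients that each annotate only some of the concepts. Their premise is that distributed supervision can replace full supervision. We determine when it does for models on $m$ binary concepts whose modules are logistic in their parents, with $\ell_1$ weight at most a constant $\lambda\ge 9$. If at most $k$ concepts are annotated on any one sample, polynomial learnability has a sharp threshold at

$$k=\Big(\frac14+o(1)\Big)\frac{\log m}{\log\log m}.$$

Above the threshold, a module-wise algorithm learns the whole model to any accuracy with polynomial time and data. Below it, every protocol needs $\exp(m^{\Omega(1)})$ samples. With fewer, it can remain near chance after a concept intervention on which the true model is 99% accurate. This holds even though the graph is known, all clients share one population, and annotated pairs already identify the model. If concepts are instead annotated independently at random, $m/\mathrm{polylog}(m)$ labels per sample are necessary and sufficient.

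## 1 Introduction

Concept-based Models (CMs) route their predictions through variables that a person can inspect and correct [1, 2]. Training them requires concept labels, and one institution can seldom afford to label every concept. Fenoglio et al. [3] therefore proposed Federated Concept-based Models (F-CMs), in which each client labels a subset of the concepts and a server assembles a shared model. In their experiments, this model comes close to centralized training, including under interventions.

Their theory concerns stationarity of the training procedure. It leaves open whether partial annotations contain enough information to recover the centralized model. They do if every concept is labeled together with all its parents. But a task head may have every concept as a parent, and labeling all of these is full supervision again. The relevant quantity is the *annotation width*: the largest number of concepts labeled on a single sample.

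One might expect width two to suffice, since a logistic module has one weight per edge. For Ising models, the undirected analogue, this is correct. The symmetrized KL divergence between two Ising models is the inner product of their parameter difference with the difference of their first and second moments. Hence approximate pairwise marginals determine the model stably.

We show that directed models behave differently, and we find the width they require. The contributions are as follows.

- **A sharp threshold.** For bounded weights, the critical width is $\log m/(4\log\log m)$. We also determine its dependence on the weight bound.
- **An efficient algorithm above the threshold.** Its width does not depend on the target accuracy, and it requests a constant number of labels per sample on average.
- **An unconditional lower bound below the threshold.** We construct two models on one graph that respond oppositely to an intervention, although all their $k$-wise marginals are exponentially close.
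- **The value of coordination.** Without coordination of the annotations, the required number of labels per sample rises from sublogarithmic to nearly linear.

## 2 Preliminaries

### 2.1 Concept-based Models

Let $C_1,\dots,C_m\in\{\pm1\}$ be the interpretable variables, listed in a topological order of a directed acyclic graph (DAG) $\mathcal G$. The task is $Y=C_m$, and we count it as a concept. A fixed encoder maps an input $x$, of arbitrary distribution, to $z(x)\in[-1,1]^d$ with first coordinate $1$.

A **sigmoid CM with weight bound $\lambda$** generates the concepts in order, with

$$\mathbb E[C_j\mid x,c_{<j}]=\tanh\langle\theta_j,\phi_j\rangle,\qquad \phi_j=z(x)\otimes(1,c_{\mathrm{PA}(j)}),\qquad \|\theta_j\|_1\le\lambda .$$

We call $\langle\theta_j,\phi_j\rangle$ the *score* of $C_j$. Each coordinate of $\phi_j$ involves at most one concept.

This is a probabilistic form of the modules in a concept bottleneck with linear heads [1], and of the input-dependent, linear-in-parents modules of C²BM [2], with the encoder held fixed. For $d=1$ it is a sigmoid belief network [4].

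### 2.2 Federated supervision

A learner has **width $k$** if it obtains data as follows. In each round it names a set $S$ of at most $k$ concepts, possibly depending on earlier rounds. A client then draws a fresh sample from the true model $P$ and returns $(x,c_S)$.

A federation whose clients have fixed annotation sets of size at most $k$ is a special case. The learner sees raw samples, so our lower bounds cover every local optimizer and every aggregation rule.

### 2.3 Problem setting

The learner knows $\mathcal G$ and $\lambda$. A topological order is enough, since one may use the complete DAG of that order. The learner outputs a model $Q$ of the concepts given the input. It has **error $\varepsilon$** if

$$\mathbb E\,\mathrm{KL}(P\|Q)\le\varepsilon$$

for every true model $P$, where $Q$ is given the true input distribution.

This guarantee covers ground-truth concept corrections. For every set $I$, the chain rule bounds the average divergence between $P(\cdot\mid x,c_I)$ and $Q(\cdot\mid x,c_I)$ by $\mathrm{KL}(P\|Q)$. When $I$ is closed under ancestors, conditioning on $c_I$ is the same as overwriting those concepts.

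Logarithms are natural. Running times count real arithmetic operations and evaluations of $\tanh$.

## 3 The Annotation Threshold

**Theorem 3.1 (Sharp threshold).** *Let $\lambda=\lambda(m)$ satisfy $9\le\lambda=o(\log m)$, and set*

$$k^*=\frac{\log m}{4\log\big((\log m)/\lambda\big)} .$$

*There is an absolute constant $c>0$ such that the following hold for each $\eta\in(0,1)$ and all sufficiently large $m$.*

*(a) If $k\ge(1+\eta)k^*$, then for every DAG and every $\varepsilon\in(0,1)$, a width-$k$ learner attains error $\varepsilon$ with $\mathrm{poly}(m,d,1/\varepsilon)$ samples and time.*

*(b) If $1\le k\le(1-\eta)k^*$, then on some DAG every width-$k$ learner with error $1/10$ needs more than $\exp(m^{c\eta})$ samples, even for $d=1$.*

The theorem follows from two bounds that hold at every width.

### 3.1 Learning above the threshold

**Theorem 3.2 (Upper bound).** *Let $2\le k\le m$ and $\lambda\ge1$, and define*

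$$\rho=\frac{\lambda^{2k-3}}{(2k-4)!},\qquad \Lambda=61\,m\,e^{4\lambda}\rho^2 .$$

*There is a width-$k$ learner that outputs a sigmoid CM on $\mathcal G$ with error $\varepsilon$, using $\mathrm{poly}(m,d,e^\lambda,e^{\Lambda},1/\varepsilon)$ samples and time. Each of its requests has expected size at most $\lambda+2$.*

The learner trains the modules in topological order (Appendix A). For each module, it splits a training direction into two parts. The first is a polynomial of degree at most $k$ in the concepts, which clients can estimate without bias. The second has size at most $\rho$, and the server estimates it by simulating the modules already learned.

The simulation inherits the error of those modules. After a reweighting step, each new module multiplies the accumulated KL error by at most $1+\Lambda/m$. The total amplification is therefore at most $e^\Lambda$.

### 3.2 Indistinguishable models below the threshold

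**Theorem 3.3 (Lower bound).** *There are absolute constants $c_0,L_0$ with the following property. Let $k\ge1$ and $\lambda\ge9$, let $L\ge\max\{L_0,(k+\lambda)^2\}$ be an integer, and set*

$$W=e^{4\lambda}\big(24(1+k/\lambda)\big)^{4k}.$$

*There are sigmoid CMs $P^0,P^1$ with $d=1$ and weight bound $\lambda$, on a common DAG with $m_0\le WL^{c_0}$ nodes and in-degree at most $L^{c_0}$, such that:*

*(i) There is a family $\mathcal H$ of at most $m_0$ sets of nodes, each of size at most $L^{c_0}$, for which*

$$\mathrm{TV}(P^0_S,P^1_S)\le e^{-L/400}\quad\text{whenever } |S\cap H|\le k\text{ for all }H\in\mathcal H .$$

*In particular, this holds whenever $|S|\le k$.*

*(ii) There are uniform root concepts $R_1,\dots,R_k$ with*

$$P^b\big(Y=(-1)^bR_1\cdots R_k\big)\ge0.99,\qquad b\in\{0,1\}.$$

The construction has three steps (Appendix B).

1. **Concealment.** A change $\delta$ in the bias of one module can be hidden from width-$k$ observations by changing the law of its parents by about $K\delta$. Here $K$ is roughly $(k/\lambda)^{2k}$.
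2. **Amplification.** About $K^2$ copies of that module carry more information about $b$ than was needed to conceal it. A later part of the network extracts this information and uses it to conceal a change about twice as large. After $L$ stages, the network has computed $b$.
3. **Implementation.** Secret sharing hides this computation from the clients. Repetition and a feedback circuit then implement it with noisy logistic modules of bounded weight.

The factor $K^2$ in the second step and the factor $\rho^{-2}$ in Theorem 3.2 are both $k^{(4+o(1))k}$ for fixed $\lambda$. This is the source of the constant $1/4$.

## 4 Consequences for Federated Training

The corollaries below are proved in Appendix C.

### 4.1 Identifiability and annotation cost

**Identifiability does not imply learnability with feasible data.** Theorem 3.2 with $k=2$ gives a consistent learner, so annotated pairs identify every sigmoid CM on a known DAG. By Theorem 3.1(b), every constant width nevertheless requires $\exp(m^{\Omega(1)})$ samples in the worst case.

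**Rare wide annotations are indispensable.** For fixed $\lambda$, the efficient learner requests $O(1)$ labels per sample on average. The lower bound shows that its occasional large requests cannot be replaced by polynomially many small ones.

### 4.2 Concept-level interventions

**Below the threshold, interventions can lose essentially all their value.**

**Corollary 4.1.** *In the setting of Theorem 3.1(b), there are two models that each predict $Y$ with accuracy at least $0.99$ after an intervention on $k$ root concepts. On one of them, any width-$k$ learner with at most $\exp(m^{c\eta})$ samples has expected accuracy at most $0.52$ after the same intervention.*

For this pair, a single sample of width $k+1$ reveals the correct model with probability at least $0.99$.

### 4.3 Fixed and uncoordinated federations

**On sparse graphs, fixed annotation sets attain the threshold.**

**Corollary 4.2.** *Fix $\lambda\ge9$ and $\eta\in(0,1)$. For DAGs of in-degree $\mathrm{polylog}(m)$, learning is possible with polynomially many clients, each holding polynomially many samples annotated on a fixed set of at most $\lceil(1+\eta)k^*\rceil$ concepts. At width at most $(1-\eta)k^*$, some DAGs of polylogarithmic in-degree require $\exp(\Omega(\log^2m))$ samples.*

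**Uncoordinated annotation must be nearly complete.**

**Corollary 4.3.** *Fix $\lambda\ge9$. Suppose each concept of each sample is annotated independently with probability $\pi=\pi(m)>0$. Sigmoid CMs can be learned from $\mathrm{poly}(m,d,1/\varepsilon)$ samples if and only if $\pi\ge(\log m)^{-O(1)}$. In that case, polynomial time also suffices.*

## 5 Related works

Learning from a few attributes per example goes back to Ben-David and Dichterman [5]. Cesa-Bianchi, Shalev-Shwartz and Shamir gave efficient algorithms for linear regression [6], and unbiased estimators of analytic functions from a random number of queries [7]. Our client-side estimator uses their sampling ideas. Bullins, Hazan and Koren [8] proved precision limits for regression and classification, and recent work [9] studies halfspaces under random erasures.

Those lower bounds concern a single predictor whose covariate distribution can be chosen freely. Here the covariates of each module are generated by the same model, and every variable that generates them can be inspected. The model is identifiable, so no argument based on exactly equal observations can prove Theorem 3.3.

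For Ising models, recovery from pairwise moments is statistically possible but computationally hard [10, 11]. Goel, Kane and Klivans [12] learn them efficiently under independent missingness. The closest algorithmic result is that of Jayakumar et al. [13], who truncate the gradient of the interaction screening objective [14]. They recover Ising couplings from moments of order $O(\lambda+\log(1/\varepsilon))$, and their explicit bound is $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ for fixed $\lambda$. The order of magnitude of our upper bound at inverse-polynomial accuracy is thus to be expected. The new points are the sharp constant, a width independent of $\varepsilon$, and the matching information-theoretic lower bound for directed models.

Several tools are borrowed. The upper bound uses classical Padé approximation [15], online gradient descent [16], and reweighting under a second-moment constraint as in robust statistics [17]. The lower bound uses the private circuits of Ishai, Sahai and Wagner [18], in a form close to that of Faust et al. [19], and von Neumann's repetition method [20]. Distributions with matching $k$-wise marginals are studied as bounded indistinguishability in [21]. To our knowledge, the amplification argument and the resulting threshold are new.

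## 6 Conclusions

For sigmoid CMs with a constant weight bound $\lambda\ge9$, distributed supervision replaces full supervision at polynomial cost above width $\log m/(4\log\log m)$ and fails below it, up to a factor $1+o(1)$. The obstruction is that small estimation errors can grow along the concept graph while remaining invisible to every client. No choice of optimizer removes it.

**Limitations and future work.** The results are asymptotic and worst-case. The hard models are deep and the constants are large, so nothing here conflicts with the experiments in [3]. We have not optimized the condition $\lambda\ge9$ or the exponent $c$.

The algorithm assumes a well-specified model, a fixed encoder and a common population. It also uses encodings of unannotated inputs at the server, and we make no privacy claim for it. The threshold for an unknown topological order remains open.

# Appendix

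Auxiliary notation is local to each appendix.

## A Algorithmic details and analysis

### A.1 Algorithm

Put $n=k-2$ and

$$a_\ell=\binom n\ell\frac{2^\ell(2n-\ell)!}{(2n)!},\qquad \Pi(s)=\sum_{\ell=0}^n a_\ell s^\ell .$$

Let $q$ and $p$ be the even and odd parts of $\Pi$, and let $\psi(s)=q(s)\tanh s-p(s)$.

The algorithm has a tolerance $\tau\in(0,1)$. For $j=1,\dots,m$ it performs three steps. We write $\phi=\phi_j\in[-1,1]^D$, where $D\le dm$.

**Step 1: second moments.** Estimate each entry of $\Sigma=\mathbb E_P[\phi\phi^\top]$ from requests of size at most two. Call the symmetric estimate $\widehat\Sigma$.

**Step 2: simulation and reweighting.** Draw $M$ unannotated inputs and generate $c_{<j}$ from the learned modules. This gives feature vectors $\phi^1,\dots,\phi^M$. Write $\mathbb E_M$ for their empirical average. Find weights $\omega\in[0,1]^M$ that maximize $\mathbb E_M[\omega]$, to within $\tau$, subject to

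$$\mathbb E_M[\omega\,\phi\phi^\top]\preceq4\widehat\Sigma+6\tau I. \tag{1}$$

If $\widehat\Sigma+\tau I$ is not positive semidefinite, simply take $\omega=0$. Otherwise the feasible set contains $[0,\tau/D]^M$, so the ellipsoid method solves this semidefinite program in polynomial time.

**Step 3: training.** Starting from $0$, run $T$ projected gradient steps on the ball $\|\theta\|_1\le\lambda$, and output the average iterate $\widehat\theta$. The direction at $\theta$ is built as follows.

Draw $\ell$ with probability $a_\ell\lambda^\ell/\Pi(\lambda)$. Draw $i_0$ uniformly from $[D]$, and draw $i_1,\dots,i_\ell$ independently with probabilities $|\theta_i|/\|\theta\|_1$ (arbitrarily if $\theta=0$). Request $C_j$ and the concepts that appear in $\phi_{i_0},\dots,\phi_{i_\ell}$. The client returns

$$g^{\rm cl}=D\,\Pi(\lambda)\,\chi_\ell\,\phi_{i_0}\,\mathbf e_{i_0}\prod_{t=1}^{\ell}\frac{\|\theta\|_1}{\lambda}\,\mathrm{sign}(\theta_{i_t})\,\phi_{i_t},$$

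where $\chi_\ell=1$ for odd $\ell$ and $\chi_\ell=-C_j$ for even $\ell$. The server uses the direction

$$g=g^{\rm cl}+\mathbb E_M\big[\omega\,\psi(\langle\theta,\phi\rangle)\,\phi\big].$$

### A.2 Theoretical analysis

**Lemma A.1 (Padé approximation).** *For $|s|\le\lambda$,*

$$q(s)\ge1,\qquad |\psi(s)|\le\min\{\rho,e^\lambda\},\qquad |\psi'(s)|\le2e^\lambda .$$

*Moreover, $\Pi'(\lambda)\le\Pi(\lambda)\le e^\lambda$.*

*Proof.* We have $a_0=1$ and $(\ell+1)a_{\ell+1}/a_\ell=2(n-\ell)/(2n-\ell)\le1$ for $\ell<n$. This gives every claim except $|\psi|\le\rho$.

Integrate by parts $2n+1$ times. For $n\le i\le 2n$, the $i$-th derivative of $(1-t^2)^n$ at $t=1$ is $(-1)^n\,i!\binom n{i-n}2^{2n-i}$, and the lower derivatives vanish there. By symmetry at $t=-1$, we obtain

$$\frac{(-1)^ns^{2n+1}}{(2n)!}\int_{-1}^1(1-t^2)^ne^{st}\,dt=\Pi(-s)e^s-\Pi(s)e^{-s}=2\psi(s)\cosh s .$$

The integral is at most $2\cosh s$. Hence $|\psi(s)|\le\lambda^{2n+1}/(2n)!=\rho$. ∎

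In particular, every request in Step 3 has size at most $\ell+2\le k$, and $\mathbb E\ell=\lambda\Pi'(\lambda)/\Pi(\lambda)\le\lambda$.

Let $\mathsf K_j$ be the KL divergence between the true and learned laws of $(x,c_1,\dots,c_j)$, so that $\mathsf K_0=0$.

**Lemma A.2 (Error added by one module).** *With sample sizes and $T$ polynomial in $D,e^\lambda,1/\tau$, and conditionally on the first $j-1$ learned modules,*

$$\mathbb E\,\mathsf K_j\le(1+61e^{4\lambda}\rho^2)\,\mathsf K_{j-1}+e^{O(\lambda)}\tau .$$

*Proof.* In this proof, $P$ and $Q$ denote the true and learned laws of $(x,c_{<j})$. They are mutually absolutely continuous. Let

$$H^2=\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\le\mathsf K_{j-1}.$$

For $\|\theta\|_1\le\lambda$, write $s=\langle\theta,\phi\rangle$, $s^*=\langle\theta_j,\phi\rangle$, $\Delta=s-s^*$ and $V(\theta)=\mathbb E_P\Delta^2$.

**Reference weights.** Define $\omega^*=\min\{1,4\,dP/dQ\}$ and the measure $Q^*=\omega^*Q$. Then

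$$Q^*\le4P,\qquad \mathbb E_Q[1-\omega^*]\le4H^2,\qquad \mathbb E_P\Big[\Big(\frac{dQ^*}{dP}-1\Big)^2\Big]\le9H^2. \tag{2}$$

The second bound holds because $\sqrt{dQ}-\sqrt{dP}\ge\sqrt{dQ}/2$ wherever $\omega^*<1$. The third follows from $|\min\{t,4\}-1|\le3|\sqrt t-1|$.

Let $\mathcal E$ be the event that:

- $\|\widehat\Sigma-\Sigma\|_{\rm op}\le\tau$;
- the $\mathbb E_M$- and $\mathbb E_Q$-averages of $\omega^*$ and of $\omega^*\phi\phi^\top$ differ by at most $\tau$, the latter in operator norm;
- the two averages of $\omega^*\psi(s)\Delta$ differ by at most $\tau$, for every $\theta$ in the ball.

The last function is bounded by $e^{O(\lambda)}$ and is $e^{O(\lambda)}$-Lipschitz in $\theta$ for the $\ell_1$ norm. Hoeffding's inequality and a union bound over a net of the ball therefore give $\Pr(\mathcal E)\ge1-\tau$ with the stated sample sizes.

Fix an outcome of Steps 1 and 2 in $\mathcal E$. By (2), the weights $\omega^*$ satisfy (1). Consequently,

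$$\mathbb E_M[1-\omega^*]\le4H^2+\tau,\qquad \mathbb E_M[1-\omega]\le4H^2+2\tau. \tag{3}$$

**Decomposition of the direction.** By construction, $g^{\rm cl}$ has the same mean as $(p(s)-C_jq(s))\phi$. Substituting $p=q\tanh-\psi$ gives

$$\langle\mathbb Eg,\theta-\theta_j\rangle=\mathbb E_P\big[q(s)(\tanh s-\tanh s^*)\Delta\big]+B_1+B_2+B_3,$$

where

$$\begin{aligned}
B_1&=\mathbb E_M[(\omega-\omega^*)\psi(s)\Delta],\\
B_2&=(\mathbb E_M-\mathbb E_Q)[\omega^*\psi(s)\Delta],\\
B_3&=\int\psi(s)\Delta\,d(Q^*-P).
\end{aligned}$$

The first term is at least $\kappa V(\theta)$ with $\kappa=e^{-2\lambda}$, since $q\ge1$ and $\tanh'\ge\kappa$ on $[-\lambda,\lambda]$.

**Bound on $B_1$.** By (3), $\mathbb E_M|\omega-\omega^*|\le8H^2+3\tau$. Both weight vectors satisfy (1), and $\|\theta-\theta_j\|_2\le2\lambda$. Therefore

$$\mathbb E_M\big[|\omega-\omega^*|\Delta^2\big]\le\mathbb E_M\big[(\omega+\omega^*)\Delta^2\big]\le8V(\theta)+80\lambda^2\tau .$$

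Cauchy–Schwarz gives $|B_1|\le8\rho\sqrt{(H^2+\tau)(V(\theta)+10\lambda^2\tau)}$.

**Bounds on $B_2$ and $B_3$.** On $\mathcal E$ we have $|B_2|\le\tau$. Cauchy–Schwarz and (2) give $|B_3|\le3\rho H\sqrt{V(\theta)}$.

**Combining the bounds.** Young's inequality and $\rho\le\lambda e^\lambda$ now yield

$$\langle\mathbb Eg,\theta-\theta_j\rangle\ge\frac\kappa2V(\theta)-\frac{61\rho^2}{\kappa}H^2-e^{O(\lambda)}\tau. \tag{4}$$

We always have $\|g\|_2\le G:=2De^\lambda$. With step size $\lambda/(G\sqrt T)$, projected gradient descent satisfies [16]

$$\frac1T\sum_{t=1}^T\langle g^{(t)},\theta^{(t)}-\theta_j\rangle\le\frac{\lambda G}{\sqrt T}.$$

Take $T\ge(\lambda G/\tau)^2$. Taking expectations and using (4) and the convexity of $V$, we get

$$\mathbb E\,V(\widehat\theta)\le122e^{4\lambda}\rho^2H^2+e^{O(\lambda)}\tau .$$

Outside $\mathcal E$ we have $V\le4\lambda^2$, which contributes at most $4\lambda^2\tau$ to the expectation.

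Finally, $(\log\cosh)''\le1$, so the KL divergence between bits with scores $s^*$ and $s$ is at most $\Delta^2/2$. The chain rule gives $\mathsf K_j\le\mathsf K_{j-1}+V(\widehat\theta)/2$, which proves the lemma. ∎

**Proof of Theorem 3.2.** Iterating Lemma A.2 gives $\mathbb E\,\mathsf K_m\le m\,e^{\Lambda+O(\lambda)}\tau$. Choose $\tau$ so that this is at most $\varepsilon$. ∎

## B Construction of the indistinguishable models

Fix $k,\lambda,L$ as in Theorem 3.3. The notation $\mathrm{poly}(L)$ hides only absolute constants. Since $k+\lambda\le\sqrt L$, we have $\log W=O(\sqrt L\log L)$. We take $L_0$ large enough for all the estimates below, and refer to the cases $b=0,1$ as two *worlds*.

### B.1 Concealing a change of bias

Put $r=2k+1$ and $h=\lambda/r$. For $w\in\{0,\dots,r\}$ define

$$\sigma_\delta(w)=\frac{e^{hw+\delta}}{1+e^{hw+\delta}},\qquad K_0=2e^{2\lambda}(8+8r/\lambda)^r .$$

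**Lemma B.1 (Moment matching).** *For each $\delta\in[0,1]$ there is a linear map $T$ on signed measures on $\{0,\dots,r\}$ such that $\|T-I\|_{1\to1}\le K_0\delta$ and*

$$\langle Tp,\;g_1+g_2\sigma_\delta\rangle=\langle p,\;g_1+g_2\sigma_0\rangle \tag{5}$$

*for all $p$ and all polynomials $g_1,g_2$ of degree at most $k$. In particular, $T$ preserves total mass.*

*Proof.* Let $\|\cdot\|$ be the maximum norm on $\{0,\dots,r\}$, and let $F=g_1+g_2\sigma_\delta$. We first bound $g_2$ in terms of $F$. Define

$$G=(1+e^{hw+\delta})F=g_1+e^{hw}u,\qquad u=e^\delta(g_1+g_2).$$

Then $\|G\|\le4e^\lambda\|F\|$.

Let $\Delta$ be the forward difference and $\beta=e^h/(e^h-1)$. Both $\beta$ and $1/(e^h-1)$ are at most $\bar\beta:=1+r/\lambda$. We have $\Delta(e^{hw}u)=e^{hw}(e^h-1)(1+\beta\Delta)u$ and $\Delta^{k+1}g_1=0$. Hence

$$\Delta^{k+1}G=e^{hw}(e^h-1)^{k+1}v,\qquad v=(1+\beta\Delta)^{k+1}u .$$

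It follows that $|v(w)|\le(2\bar\beta)^{k+1}\|G\|$ for $0\le w\le k$. The polynomial $v$ has degree at most $k$, so $|\Delta^iv(0)|\le2^r\bar\beta^{k+1}\|G\|$ for every $i$.

On polynomials of degree at most $k$, the operator $(1+\beta\Delta)^{k+1}$ is inverted by a finite series:

$$u=\sum_{i=0}^k\binom{k+i}{i}(-\beta)^i\Delta^iv .$$

The binomial coefficients sum to $\binom{2k+1}{k}\le2^r$. Thus $|\Delta^\ell u(0)|\le(4\bar\beta)^r\|G\|$ for every $\ell$. Newton's formula $u(w)=\sum_\ell\binom w\ell\Delta^\ell u(0)$ then gives $\|u\|\le(8\bar\beta)^r\|G\|$. Since $g_2=e^{-\delta}u-G+e^{hw}u$, we conclude that

$$\|g_2\|\le(2+e^\lambda)(8\bar\beta)^r\|G\|\le4K_0\|F\|. \tag{6}$$

By (6), the map $(g_1,g_2)\mapsto F$ is injective. Both spaces have dimension $2k+2$, so it is bijective. Define $UF=g_1+g_2\sigma_0$. Since $|\sigma_\delta-\sigma_0|\le\delta/4$, inequality (6) gives $\|UF-F\|\le K_0\delta\|F\|$. Let $T$ be the transpose of $U$. ∎

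### B.2 Amplification

We first describe an ideal experiment in which only designated *public* bits can be observed. Set

$$K=\lceil16(r+1)K_0\rceil,\qquad \nu=\frac1{4(r+1)},\qquad M=\frac{32K^2L}{\nu^2}.$$

Then $M\le W\,\mathrm{poly}(L)$.

The experiment keeps a hidden counter $J$, initially uniform on $\{0,\dots,2^L-1\}$. It has $L$ stages, indexed by $N=2^L,2^{L-1},\dots,2$. Stage $N$ starts with $J\in\{0,\dots,N\}$ and uses

$$\gamma=\frac1{KN},\qquad \delta=-\log(1-2\gamma)\le4\gamma .$$

This choice gives $\sigma_\delta(0)=1/(2(1-\gamma))$.

Let $T$ be the map of Lemma B.1 for this $\delta$. Let $p_0$ be uniform on $\{0,\dots,r\}$, and let $p_j=T^jp_0$. For $0\le j\le N$,

$$\|T^j-I\|_{1\to1}\le e^{K_0\delta N}-1\le\frac1{2(r+1)} .$$

Hence each $p_j$ is a probability distribution with entries at least $2\nu$.

**One stage.** Given $J$, generate $M$ independent copies of the following triple $(a,y,B)$.

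1. Draw $w\sim p_J$. Draw $a\in\{\pm1\}^r$ uniformly among the vectors with $w$ entries equal to $+1$.
2. Draw $y\in\{\pm1\}$ with $\Pr(y=1\mid a)=\sigma_{b\delta}(w)$.
3. If $w=0$ and $y=1$, set $B=1$ with probability $2\nu(1-\gamma)^J/p_J(0)$. In all other cases set $B=0$.

Only the second step depends on the world. Let $\bar B$ be the average of the $M$ values of $B$, and compute

$$\widetilde J=\frac{1-\bar B/\nu}{\gamma},\qquad \widehat J=\lfloor\widetilde J-N/4\rfloor+1 .$$

Replace $J$ by $J-\widehat J$, clipped to $\{0,\dots,N/2\}$.

**Output.** After the last stage, draw independent uniform signs $R_1,\dots,R_k$ and set $Y^\circ=(-1)^JR_1\cdots R_k$.

The public bits are divided into *groups*. There is one group $(a,y)$ for each copy in each stage, and a final group $(R_1,\dots,R_k,Y^\circ)$.

**Lemma B.2 (Amplification).** *Any set of public bits with at most $k$ members in each group has laws within total variation $2\cdot2^{-L}$ in the two worlds. In world $b$, the final counter equals $b$ with probability at least $1-2\cdot2^{-L}$.*

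*Proof.* We couple the worlds so that the observed bits agree and, at the start of stage $N$, the counters satisfy

$$J^1=J^0+1,\qquad 0\le J^0\le N-1. \tag{7}$$

Initially this can be arranged with probability $1-2^{-L}$. Suppose that (7) holds with $J^0=j$.

**The observations and $B$ have the same joint law.** Given $w$, the probability that $t\le k$ specified coordinates of $a$ show a specified pattern with $i$ positive entries is

$$\frac{(w)_i\,(r-w)_{t-i}}{(r)_t},$$

where $(\cdot)_i$ is a falling factorial. This is a polynomial in $w$ of degree at most $k$. Since $p_{j+1}=Tp_j$, equation (5) shows that these coordinates together with $y$ have the same law in both worlds.

The event $B=1$ has probability $\nu(1-\gamma)^j$ in world $0$. In world $1$ its probability is

$$2\nu(1-\gamma)^{j+1}\sigma_\delta(0)=\nu(1-\gamma)^j .$$

In both worlds this event forces $a=(-1,\dots,-1)$ and $y=1$. The joint laws of $B$ and the observed bits therefore agree on $\{B=1\}$. By subtraction they agree on $\{B=0\}$.

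We couple these variables to be equal in every copy. Then $\widehat J$ is the same in both worlds, and later stages depend on this stage only through the counter.

**The range of the counter halves.** By Hoeffding's inequality, $|\bar B-\nu(1-\gamma)^j|\le\nu/(8K)$ except with probability $2e^{-L}$. Also,

$$0\le(1-\gamma)^j-(1-j\gamma)\le\frac{(j\gamma)^2}{2}\le\frac1{2K^2}.$$

Together these give

$$|\widetilde J-j|\le\frac N8+\frac N{2K}<\frac N4 .$$

Thus $0\le j-\widehat J\le N/2-1$. Neither counter is clipped, and (7) holds with $N/2$ in place of $N$.

**The final group.** After the last stage, (7) holds with $N=1$. That is, $J^0=0$ and $J^1=1$. Any $k$ bits of the final group are uniform and independent of all earlier variables, so they too can be coupled.

The coupling fails with probability at most $2^{-L}+2Le^{-L}\le2\cdot2^{-L}$. ∎

**Circuit implementation.** Apart from the draws of $y$, the experiment is the same in both worlds. We implement this common part by a Boolean circuit with fair coins.

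To compute $p_J$ and $(1-\gamma)^J$, hard-wire $O(L)$-bit approximations of the powers $T^{2^i}$ and $(1-\gamma)^{2^i}$ with $2^i\le N$. Then multiply those selected by the binary digits of $J$. There are at most $L+1$ factors, each of norm at most $2$. Hence $O(L)$-bit arithmetic suffices to sample a copy to total variation $2^{-2L}$ with $\mathrm{poly}(L)$ gates. The counter update is exact rational arithmetic and takes $M\,\mathrm{poly}(L)$ gates.

There are $LM\le2^L$ copies. The circuit therefore has size at most $W\,\mathrm{poly}(L)$ and reproduces each world to total variation $2^{-L}$.

We may assume that it consists of NAND gates, hidden coins, public inputs (the bits $y$ and $R_i$), and public outputs (the bits $a_i$ and $Y^\circ$). We allow parallel edges and bound the fan-out by a constant using buffers. A public output has one incoming edge and no outgoing edge; the dependence of $y$ on $a$ is not counted as an edge. We call this the *logical circuit*.

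### B.3 Masking the computation

We next hide the nonpublic values. The method is standard [18, 19]. We give a proof because the sharp constant requires that each observation expose at most one public bit.

In this subsection, bits are elements of $\mathbb F_2$. Let $n=3k+1$. A *sharing* of a bit is a vector in $\mathbb F_2^{n^2}$ whose coordinates, called *shares*, sum to that bit. The shares are divided into $n$ *blocks* of size $n$.

We replace the parts of the logical circuit as follows.

- A **hidden coin** becomes $n^2$ independent fair coins, whose sum is its value.
- A **public input** $v$ is retained and given the sharing $(v,0,\dots,0)$. The zeros are computed as $v+v$.
- An **edge** passes the sharing of its source through $n$ successive *refresh rounds*. Each round draws fresh coins $\zeta_i$, indexed cyclically, and adds $\zeta_i+\zeta_{i+1}$ to share $i$. After the last round, the edge computes the $n$ block sums.
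- A **NAND gate** receives block sums $(u_i)$ and $(u'_j)$. Its sharing consists of the $n^2$ products $u_iu'_j$, with $1$ added to the first.
- A **public output** adds the block sums it receives.

This gives a network $\mathcal N^b$ of size at most $W\,\mathrm{poly}(L)$. Its *sigmoid nodes* are the coins, the $R_i$ and the bits $y$. All other nodes are *Boolean*, with one or two parents.

For a node $t$, let $\mathrm{nb}(t)$ consist of $t$ and its parents if $t$ is Boolean, and of $t$ alone otherwise. For a logical node $v$, let $Z_v$ contain the nodes created for $v$ and for its incident edges.

Partition the logical nodes into *classes*: the public groups, and a singleton for every other node. For each class $\Gamma$, define

$$H_\Gamma=\Big\{t:\ \mathrm{nb}(t)\text{ meets }\bigcup_{v\in\Gamma}Z_v\Big\}.$$

Each $H_\Gamma$ has size $\mathrm{poly}(k)$.

**Lemma B.3 (Masking).** *If $|S\cap H_\Gamma|\le k$ for all $\Gamma$, then the values on $\bigcup_{t\in S}\mathrm{nb}(t)$ have laws within total variation $4\cdot2^{-L}$ in $\mathcal N^0$ and $\mathcal N^1$.*

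*Proof.* Call these nodes *revealed*. Each $Z_v$ contains at most $3k<n$ of them. Hence every edge has a refresh round with no revealed node. Choose one such round on each edge, depending only on $S$, and call it the *cut*.

The *region* of a logical node $v$ consists of the nodes created for $v$, the nodes after the cuts on its incoming edges, and the nodes before the cuts on its outgoing edges. For $t\in S$, the set $\mathrm{nb}(t)$ avoids the cuts, so it lies in a single region.

Condition on all logical values. The refresh coins remain independent and uniform, and each hidden coin has an independent uniform sharing of its value. Each cut adds a fresh uniform vector of sum zero. The outputs of the cuts are therefore uniform sharings of their logical values, independent of each other and of all coins outside the cuts. It follows that the regions are conditionally independent.

**Nonpublic regions.** In the region of a NAND gate, each node is a function of the region's own coins and at most one block of each incoming cut output. At most $3k<n$ nodes are revealed, so in each incoming sharing some block is not involved. The shares that are involved are thus independent uniform bits, whatever the logical values are. The same argument applies to the sharing of a hidden coin. Hence the revealed values in these regions have a fixed law.

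**Public regions.** The region of a public input is a function of that bit and its own coins. The region of a public output is a function of a uniform sharing of that bit and its own coins. In both cases, its conditional law depends only on that public bit.

Each $t\in S$ touches one region, so at most $k$ regions are touched in each public group. The revealed values are thus obtained from at most $k$ public bits per group by a random map that is the same in both worlds. Lemma B.2 and the circuit error of $2^{-L}$ per world prove the claim. ∎

### B.4 Implementation with bounded logistic modules

It remains to replace the Boolean nodes by logistic modules. We return to $\pm1$ values, with $+1$ meaning true.

A *bundle* consists of layers $0,\dots,L$, each containing $L$ concepts. The concepts of layer $0$ share a score $s_0$. In each later layer, every concept has score equal to three times the average of the preceding layer.

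Each bundle has an *intended value* $v\in\{\pm1\}$, determined before it is generated. We generate a concept with score $s$ from its own uniform variable $U\in[-1,1]$, setting it to $v$ if $U\le\tanh(vs)$ and to $-v$ otherwise. This gives the correct conditional law for either value of $v$.

Let $\xi$ be the last layer obtained from the same uniforms when $v=+1$ and layer $0$ is overwritten with ones. Thus $\xi$ depends only on the bundle's own uniforms.

**Lemma B.4 (Restoration).** *Condition on everything generated before a bundle, and suppose $vs_0\ge2.4$. Except with probability $3Le^{-L/300}$, its last layer equals $v\xi$ and the average of $\xi$ is at least $0.9$.*

*Proof.* By symmetry, take $v=1$. Let $\mu_t$ and $\bar\mu_t$ be the averages of layer $t$ in the actual and overwritten runs. By monotonicity, the overwritten run dominates the actual one coordinatewise.

Let $E_t$ be the event that $\mu_0,\dots,\mu_t\ge0.9$. Since $\tanh2.4>0.983$, Hoeffding's inequality gives

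$$\Pr(E_L^c)\le(L+1)e^{-0.083^2L/2}\le(L+1)e^{-L/300}.$$

The map $\mu\mapsto\tanh3\mu$ is $\frac12$-Lipschitz on $[0.9,1]$. Therefore

$$\mathbb E\big[(\bar\mu_{t+1}-\mu_{t+1})\mathbf 1_{E_{t+1}}\big]\le\tfrac12\,\mathbb E\big[(\bar\mu_t-\mu_t)\mathbf 1_{E_t}\big].$$

If the last layers differ, then $\bar\mu_L-\mu_L\ge2/L$. The probability that this happens together with $E_L$ is at most $L2^{-L}$. Adding the two bounds proves the lemma. ∎

We say that a bundle *succeeds* when the conclusion of the lemma holds. We use two kinds of bundles.

- A **reading bundle** for an existing concept $c$ has $s_0=3c$ and intended value $c$.
- A **NAND bundle** has $s_0=3(1-\mu-\mu')$, where $\mu,\mu'$ are the last-layer averages of two earlier bundles. Its intended value is the NAND of theirs.

If all earlier bundles have succeeded, both kinds satisfy $vs_0\ge2.4$. All their scores have $\ell_1$ weight at most $9$.

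**Proof of Theorem 3.3.** We replace each node $t$ of $\mathcal N^b$, in topological order, by a *cell* of $\mathrm{poly}(L)$ concepts. Each cell has a *main bundle* that represents the value of $t$.

**Boolean nodes.** The cell computes $t$ from the main bundles of its parents, using a constant number of NAND bundles.

**Noise cancellation.** The bits $y$ must see their parents $a_i$ almost exactly. Otherwise, observable noise in a bundle would be correlated with $y$. We therefore add a feedback circuit to the cell of each $a_i$.

Let $v$ be the intended value of its main bundle. Put $\alpha_\ell=\frac12(\frac23)^\ell$ and $e_0=v$. For $\ell=0,\dots,L-1$, create a bundle with intended value $\mathrm{sign}(e_\ell)$, where $\mathrm{sign}(0)=1$. Let $\mu^{(\ell)}$ be its last-layer average, and set

$$e_{\ell+1}=e_\ell-\alpha_\ell\,\mu^{(\ell)} .$$

The sign of $e_\ell$ is computed exactly, by a circuit of size $\mathrm{poly}(L)$, from $v$ and the concepts in these earlier last layers. We implement that circuit with reading bundles and NAND bundles.

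Suppose all bundles succeed. Then $\mathrm{sign}(e_\ell)\mu^{(\ell)}\in[0.9,1]$. Thus $|e_\ell|\le2\alpha_\ell$ implies $|e_{\ell+1}|\le1.1\alpha_\ell\le2\alpha_{\ell+1}$. By induction, the linear form

$$\widetilde a_i=\sum_{\ell<L}\alpha_\ell\,\mu^{(\ell)}$$

satisfies $|\widetilde a_i-v|\le(2/3)^L$. Its $\ell_1$ weight is at most $3/2$.

**Sigmoid nodes.** The cell consists of one concept followed by its reading bundle, which is the main bundle. For a coin or an $R_i$, this concept is a root with score $0$. For a bit $y$, its score is

$$\frac\lambda4+\frac{b\delta}2+\frac{\lambda}{4r}\sum_{i=1}^r\widetilde a_i .$$

The weight of this score is at most $5\lambda/8+1/2\le\lambda$. With $a_i$ in place of $\widetilde a_i$, it equals $(hw+b\delta)/2$, which is the score of $y$ in $\mathcal N^b$.

**The task.** Add a final concept $Y$ to the cell of $Y^\circ$. Its score is three times the last-layer average of that cell's main bundle.

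This defines sigmoid CMs $P^0,P^1$ with weight bound $\lambda$. They have a common DAG of size at most $W\,\mathrm{poly}(L)$ and in-degree $\mathrm{poly}(L)$. They differ only in the biases $b\delta/2$.

**Coupling with the masked network.** Generate $\mathcal N^b$ and $P^b$ together, using a shared uniform variable at each sigmoid node. Let $\Omega$ collect the uniforms of all bundles and of $Y$. Then $\Omega$ is independent of the values of $\mathcal N^b$.

Call the coupling *good* if every bundle succeeds and every sigmoid node agrees with the concept that replaces it. Given no earlier failure, a bundle fails with probability at most $3Le^{-L/300}$, and a sigmoid node disagrees with probability at most $\lambda(2/3)^L$. The coupling is therefore good except with probability

$$\epsilon_L\le W\,\mathrm{poly}(L)\,e^{-L/300}.$$

On the good event, the last layer of the main bundle of each node $u$ equals the value of $u$ times a vector determined by $\Omega$. The cell of a Boolean node is generated from these layers for its parents. The cell of a sigmoid node is generated from its first concept, which equals that node's value.

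Hence, on the good event, the whole cell of $t$ is a function of $\Omega$ and the values on $\mathrm{nb}(t)$. This function is the same in both worlds.

**Conclusion.** Let $\mathcal H$ contain, for each class $\Gamma$, the union of the cells of the nodes in $H_\Gamma$. Suppose $S$ meets each member of $\mathcal H$ in at most $k$ concepts. Then the nodes whose cells meet $S$ satisfy the hypothesis of Lemma B.3. Since $\log W=o(L)$,

$$\mathrm{TV}(P^0_S,P^1_S)\le4\cdot2^{-L}+2\epsilon_L\le e^{-L/400}.$$

This proves (i).

Given the good event, $Y=Y^\circ$ with probability at least $(1+\tanh2.7)/2>0.995$. By Lemma B.2 and the circuit approximation, $Y^\circ=(-1)^bR_1\cdots R_k$ except with probability $3\cdot2^{-L}$. This proves (ii). ∎

## C Proofs of the threshold and its consequences

**Proof of Theorem 3.1.** Let $u=(\log m)/\lambda$. Both $u$ and $k^*$ tend to infinity. If $k=(\alpha+o(1))k^*$ for a constant $\alpha>0$, then $k/\lambda=\Theta(u/\log u)$. Hence $\log(k/\lambda)=(1+o(1))\log u$. Stirling's formula and $e^\lambda=m^{o(1)}$ give

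$$\rho^2=m^{-\alpha+o(1)},\qquad W=m^{\alpha+o(1)}. \tag{8}$$

For (a), apply Theorem 3.2 with width $\lceil(1+\eta)k^*\rceil$. By (8), $\Lambda=m^{-\eta+o(1)}\le1$.

For (b), note that $W$ is increasing in $k$, so (8) gives $W\le m^{1-\eta/2}$. Apply Theorem 3.3 with $L=\lfloor m^{\eta/(2c_0)}\rfloor$, and add isolated uniform concepts to reach $m$ nodes.

Couple the runs of a width-$k$ learner on $P^0$ and $P^1$ one request at a time. With $n$ samples, the two outputs have total variation distance at most $ne^{-L/400}$. For $c=1/(3c_0)$ and $n\le\exp(m^{c\eta})$, this is $o(1)$.

Let $F$ be the event $Y=R_1\cdots R_k$. If the learner had error $1/10$, Pinsker's inequality would give $\mathbb E_b|Q(F)-P^b(F)|\le\sqrt{1/20}$ in both worlds. Then

$$\mathbb E_0Q(F)-\mathbb E_1Q(F)\ge0.98-2\sqrt{1/20}>\tfrac12,$$

which contradicts the total variation bound. ∎

**Proof of Corollary 4.1.** Use the same two models, and intervene on $R_1,\dots,R_k$. Let $\beta$ be the probability that the learned predictor outputs $R_1\cdots R_k$. Its accuracy is at most $\beta+0.01$ under $P^0$ and at most $1-\beta+0.01$ under $P^1$. The expectations of $\beta$ in the two runs differ by $o(1)$. Hence one of the two expected accuracies is at most $0.51+o(1)$. ∎

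**Proof of Corollary 4.2.** Let $\Delta$ be the maximum in-degree. Every request of the algorithm is a subset of a node and its parents, of size at most $k=\lceil(1+\eta)k^*\rceil$. There are at most $m(\Delta+2)^k=m^{O(1)}$ such sets. Assign one client to each set, and give it as many samples as the algorithm uses in total.

For the lower bound, repeat the proof of Theorem 3.1(b) with $L=\lceil\log^2m\rceil$. ∎

**Proof of Corollary 4.3.** Suppose $\pi\ge(\log m)^{-O(1)}$. Run the algorithm with $k=\lceil2k^*\rceil$ and error $\varepsilon/2$. Answer each request by waiting for a sample annotated on the requested set. The expected wait is at most $\pi^{-k}=m^{O(1)}$. Any two models in the class have KL divergence at most $2m\lambda^2$. By Markov's inequality, stopping after polynomially many samples, with an arbitrary model in the class as output, adds at most $\varepsilon/2$ to the error.

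Conversely, suppose $\pi=(\log m)^{-a}$ with $a\to\infty$ along a subsequence. Apply Theorem 3.3 with $k=\lfloor k^*/2\rfloor$ and $L=\lceil\log^2m\rceil$. By (8), the models fit in $m$ nodes.

The probability that some member of $\mathcal H$ contains more than $k$ annotated concepts is at most $m(\pi L^{c_0})^{k+1}$. Since $k+1\ge\log m/(8\log\log m)$, the laws of one partially annotated sample in the two worlds have total variation distance at most

$$e^{-L/400}+m^{1-(a-3c_0)/8}=m^{-\omega(1)}.$$

The testing argument in the proof of Theorem 3.1(b) then rules out polynomially many samples. ∎
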